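# Infinite-Horizon Competitive Programs Need Not Be Optimal When Utility Is Unbounded Below

Claude

*Autonomous unpublished manuscript*

Dasgupta and Mitra showed that in a Leontief growth model where every process uses labor, the competitive conditions imply optimality without a transversality condition. Their utility function is finite at zero. We determine how far the result extends when utility may be unbounded below and there may be several primary factors, each good needing one of them at least indirectly. It holds for all such utility functions and all discount factors below one exactly when the economy cannot keep its required inputs forever on the frontier of what its primary factors can produce. With labor as the only factor and isoelastic CES utility, it fails exactly when some process uses no direct labor and the elasticity of substitution between goods is at most one but exceeds the intertemporal elasticity. Every strictly positive stock then starts a continuum of non-optimal competitive programs. We also show that their undiscounted theorem needs no Inada condition, a question they left open.

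*Keywords:* competitive programs, transversality condition, unbounded utility, Leontief model.

*JEL classification:* C61, D90, O41.

## 1 Introduction

A price system that guides every consumer and producer correctly from one period to the next may still guide the economy badly over an infinite horizon. This has been understood since Malinvaud (1953), and the usual remedy is to add a transversality condition to the period-by-period competitive conditions (see Weitzman, 1973). The remedy is not needed if every errant path breaks down in finite time, a possibility raised in the discussion of heterogeneous capital by Hahn (1966) and Shell and Stiglitz (1967).

Dasgupta and Mitra (1999a) proved that all competitive programs are optimal in the simple linear model with labor. Dasgupta and Mitra (1999b) obtained the same conclusion for technologies satisfying a reachability condition; Mitra (2006) surveys the surrounding duality theory. To our knowledge, the existing results of this kind take utility to be bounded on bounded sets. This excludes isoelastic utility with curvature above one, the usual specification in applied work. Studies of unbounded utility, such as Kamihigashi (2005), ask a different question: whether an optimal program must satisfy the transversality condition.

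This paper shows that the restriction matters. We give a Leontief economy with two goods, two primary factors and utility $-1/(c_1c_2)$ in which a continuum of competitive programs are not optimal. Its technology makes every feasible output reachable in finitely many periods from any strictly positive stock.

We then locate the boundary of the result among productive Leontief technologies in which each good needs some primary factor, directly or indirectly.

1. With discounting, a competitive program whose prices grow at most exponentially is optimal. No superexponential bound can replace this one (Theorem 1 and Example 2).
2. Competitive programs are optimal for all admissible preferences if and only if the technology has no *frontier path*, along which the largest producible stocks are needed as inputs forever (Theorem 2).
3. For isoelastic CES utility with curvature $\sigma$ and elasticity of substitution $\eta$, failure is possible exactly when $1/\sigma<\eta\le1$ (Theorem 3). This range contains common calibrations, such as $\sigma=2$, $\eta=0.83$ in Bianchi (2011). With one factor, or with sector-specific factors, a single vector inequality decides whether failure occurs (Corollary 1).

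Dasgupta and Mitra (1999a, footnote 8) were unsure whether their undiscounted theorem survives without their monotonicity and Inada assumption. Proposition 2 shows that it does.

Section 2 sets out the model. Section 3 states the results and explains them informally. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

There are $n$ produced goods and $m$ primary factors. The $n\times n$ matrix $A$ gives the produced inputs per unit of output. The $m\times n$ matrix $B$, with rows $b^1,\dots,b^m$, gives the factor inputs, and $L$ is the factor endowment in each period. Put
$$Y=\{y\ge0: By\le L\},\qquad \Omega=\{(x,y): y\in Y,\ x\ge Ay\}.$$
We write $\gg$ for strict inequality in every coordinate, $e$ for a vector of ones, and $\|\cdot\|$ for the sum norm. The following assumptions are maintained throughout.

*Assumption 1:* $A\ge0$, $B\ge0$ and $L\gg0$. No column of $A$ and no row of $B$ is zero.

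*Assumption 2:* There are $\hat y\gg0$ in $Y$ and $\lambda\in(0,1)$ with $A\hat y\le\lambda\hat y$.

*Assumption 3:* $eB(I+A+\dots+A^{n-1})\gg0$.

*Assumption 4:* $u:\mathbf R^n_+\to\mathbf R\cup\{-\infty\}$ is upper semicontinuous, and $u(c)$ is finite when $c\gg0$.

*Assumption 5:* $0<\delta\le1$. If $\delta=1$, then for each $q\ge0$ the function $u(c)-qc$ has at most one maximizer.

Assumption 2 is productivity. Assumption 3 says that each good needs a primary factor, directly or indirectly. We call a utility function and discount factor $(u,\delta)$ *admissible* if they satisfy Assumptions 4 and 5. The model of Dasgupta and Mitra (1999a) is a special case: it has one factor, $b^1\gg0$, and a real-valued continuous $u$ that is strictly concave when $\delta=1$.

### 2.2 Programs

A *program* from $\tilde y\ge0$ is a sequence $\langle x(t),y(t),c(t)\rangle$ with $y(0)=\tilde y$, $(x(t),y(t+1))\in\Omega$ and $c(t)=y(t)-x(t)\ge0$. Its *surplus* is
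$$f(t)=y(t)-Ay(t+1)\ge c(t).$$
Factor $k$ is *fully employed* by $y$ if $b^ky=L_k$.

The next lemma expands a stock into the surpluses it later yields, as in Majumdar (1974) and Dasgupta and Mitra (1999a).

**Lemma 1:** Given $\tilde y$, there is $\beta\ge1$ such that every program from $\tilde y$ satisfies $y(t)\le\beta\hat y$ for all $t$. For all $t,r\ge0$,
$$y(t)=\sum_{s=0}^{r-1}A^sf(t+s)+A^ry(t+r)=\sum_{s=0}^\infty A^sf(t+s).\tag{1}$$
Fix $N$ with $\beta\lambda^N\le1/2$. If $y(t)$ fully employs factor $k$, then
$$\sum_{s=0}^{N-1}b^kA^sf(t+s)\ge L_k/2.\tag{2}$$

### 2.3 Optimal and Competitive Programs

A program with finite utility at each date is *optimal* if
$$\limsup_{T\to\infty}\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le0$$
for every program $\langle x'(t),y'(t),c'(t)\rangle$ from the same stock. A program is *competitive* at prices $p(t)\ge0$ if, for all $t\ge0$,
$$\delta^tu(c(t))-p(t)c(t)\ge\delta^tu(c)-p(t)c\quad\text{for all }c\ge0,\tag{3}$$
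$$p(t+1)y(t+1)-p(t)x(t)\ge p(t+1)y-p(t)x\quad\text{for all }(x,y)\in\Omega.\tag{4}$$
Condition (3) makes $u(c(t))$ finite. By linear programming duality, (4) holds if and only if there are factor rents $w(t)\ge0$ with
$$\begin{gathered}p(t+1)\le p(t)A+w(t)B,\ \text{ with equality in coordinate } j \text{ if } y_j(t+1)>0,\\ w(t)[L-By(t+1)]=0,\qquad p(t)[f(t)-c(t)]=0.\end{gathered}\tag{5}$$
Define the price level, its running maximum, and expenditure by
$$P(t)=p(t)\hat y,\qquad M(t)=\max_{s\le t}P(s),\qquad E(t)=p(t)c(t)=p(t)f(t).$$

**Lemma 2:** Suppose a program satisfies (4). For $t,s\ge0$ and $0\le v\le y(t+s)$,
$$p(t+s)v\ge p(t)A^sv,\quad\text{and}\quad p(t)A^sv\ge w(t-1)BA^sv\ \text{ if }t\ge1.\tag{6}$$
For $t\ge1$,
$$P(t)-\lambda P(t-1)\le w(t-1)L\le2\sum_{s=0}^{N-1}E(t+s).\tag{7}$$
For each $\varepsilon>0$ there is $K_\varepsilon\ge0$, common to all programs from $\tilde y$, such that (3) implies
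$$E(t)\le\varepsilon P(t)+\delta^tK_\varepsilon.\tag{8}$$

## 3 Optimality and Non-Optimality of Competitive Programs

### 3.1 Growth of Competitive Prices

For $y\ge0$ define
$$g(y)=\max_{k,\ s\ge0}\ b^kA^sy/L_k.$$
Since $A^s\to0$, the maximum exists and $g$ is continuous. It is also nondecreasing. We have $g(y)\le1$ exactly when $y$ and all its earlier stages $Ay,A^2y,\dots$ respect the factor constraints. The stocks with $g(y)=1$ thus form the frontier of what can be produced in the long run.

A *frontier path* is a sequence $z(t)\ge0$ such that
$$Az(t+1)\le z(t)\quad\text{and}\quad g(Az(t+1))=g(z(t))=1\qquad\text{for all }t\ge0.$$
Along such a path the required inputs alone lie on the frontier, so at each date some good has no surplus.

**Proposition 1:** Suppose a competitive program has unbounded prices. Then $E(t)$ is unbounded, $M(t+N)/M(t)\to\infty$, and the technology has a frontier path.

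The reasoning starts from the wage bound of Dasgupta and Mitra (1999a, Proposition 1). A factor with a very high rent is fully employed, so the goods made with it must soon be consumed in quantity at very high prices. With bounded utility this is impossible. With unbounded utility it can happen, provided that some other good is by then far more expensive still. Each price record therefore calls for a much higher one shortly afterwards.

**Theorem 1:** A competitive program with $\limsup_{t\to\infty}\|p(t)\|^{1/t}<\infty$ is optimal.

Call $u$ *regular* if for all $\beta,\gamma>0$ there is $K$ with the following property: whenever $q\ge0$, $c$ maximizes $u(c)-qc$, $c\le\beta\hat y$ and $c_j\ge\gamma$, we have $q_j\le K$. In words, a good consumed in quantity has bounded marginal utility.

**Proposition 2:** If $u$ is regular, and in particular if $u(0)$ is finite, every competitive program is optimal.

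Hence Theorems 2 and 4 of Dasgupta and Mitra (1999a) both hold without their Assumption 6. They anticipated this for the discounted case.

### 3.2 Two Examples

Both examples use the technology
$$A=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad B=I,\qquad L=(1,2).$$
Good 1 is made from good 2 and labor, and good 2 from good 1 and land. The largest output $L$ can be reached from any strictly positive stock through the outputs $A^sL$, with $s$ decreasing to zero. The constant sequence $z(t)=L$ is a frontier path.

*Example 1:* Let $u(c)=-1/(c_1c_2)$, $\delta=1/2$ and $\tilde y=(1,1)$. For $0<\xi\le1/2$, put $c(0)=(\xi,1/2)$ and
$$c_2(t+1)=\tfrac32-2c_1(t),\qquad c_1(t+1)=\frac{c_1(t)^2c_2(t)}{c_2(t+1)^2}.$$
The inequalities $c_1(t)\le1/2\le c_2(t)\le c_2(t+1)$ hold at $t=0$. They imply $c_1(t+1)\le2c_1(t)^2\le c_1(t)$, and so they hold at every date. Setting $y(t)=(1,\frac12+c_2(t))$ and $x(t)=Ay(t+1)=(1-c_1(t),\frac12)$ gives a program that fully employs labor.

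Let $p(t)=2^{-t}\nabla u(c(t))$, so that (3) holds by concavity. The recursion says that $p_2(t+1)=p_1(t)/2$. Since $c_1\le c_2$, we also have $p_1(t+1)\ge p_2(t+1)\ge p_2(t)/2$. Thus (5) holds with a nonnegative wage and zero land rent, and the program is competitive for every $\xi$.

For $\xi=1/2$ it is stationary, with utility sum $-8$. For $\xi<1/2$ we have $2c_1(t)\le(2\xi)^{2^t}$, and the utility sum is $-\infty$.

On these errant programs, a shortage of good 1 tomorrow raises the marginal utility of good 2 tomorrow. That makes it profitable to invest nearly all of good 1 today. Each shortage is justified by a worse one to come.

*Example 2:* Let $0<\delta<1$, and let $\Gamma_t>0$ be any sequence with $\Gamma_t^{1/t}\to\infty$. We construct a non-optimal competitive program with $\|p(t)\|\le\Gamma_t$. Put
$$G_t=\sup_{j\ge2}\Big(j^t\inf_{s\ge0}\frac{\Gamma_s}{2j^s}\Big)\quad(t\ge0),\qquad G_{-1}=G_0/2.$$
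Then $0<2G_{t-1}\le G_t\le\Gamma_t/2$. Since $\log G_t$ is convex for $t\ge0$ and $G_t^{1/t}\to\infty$, we have $G_t/G_{t-1}\to\infty$.

The stationary program with output $(1,2)$ and consumption $\bar c=(0,3/2)$ satisfies (5) at the prices $p(t)=(G_t,G_{t-1}/2)$. Define
$$u(c)=\inf_{t\ge0}\ \delta^{-t}p(t)(c-\bar c).$$
This function is concave, nondecreasing and upper semicontinuous. It is finite for $c\gg0$, because the terms are then eventually positive. Since $u(\bar c)=0$, condition (3) holds.

But $u(\frac12,\frac12)\ge G_0/4>0$. Producing $(1,1)$ from date 1 on therefore gives higher utility at every date. So the growth condition of Theorem 1 cannot be relaxed to any superexponential bound, even for programs with a finite utility sum.

### 3.3 The Exact Condition on the Technology

The main result of the paper is that frontier paths are the only obstacle, and that they always are one.

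**Theorem 2:** If the technology has no frontier path, every competitive program is optimal for all admissible $(u,\delta)$. If it has one, then for every sufficiently small $\delta>0$ there are a concave, nondecreasing $u$ satisfying Assumption 4 and a competitive program from a strictly positive stock that is not optimal.

The first half follows from Proposition 1 and Theorem 1. For the second half, a frontier path need not be stationary, and the scarce factor may keep changing. We add a rapidly shrinking ration of every good to the surplus of the path, and reduce later surplus just enough to pay for it. The reductions are chosen so that, at each date, some fully employed factor has so far contributed to consumption only through the ration. These factors receive rapidly increasing rents, and a utility function is fitted to the resulting prices.

### 3.4 Isoelastic Utility

Let $\sigma,\eta>0$, and let $\alpha\gg0$ have coordinates summing to one. Define
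$$u(c)=\frac{\Phi(c)^{1-\sigma}}{1-\sigma},\qquad\Phi(c)=\Big(\sum_j\alpha_jc_j^{1-1/\eta}\Big)^{\eta/(\eta-1)}.\tag{9}$$
Here $u=\log\Phi$ if $\sigma=1$, and $\Phi=\prod_jc_j^{\alpha_j}$ if $\eta=1$. Boundary values are defined as limits.

Say that the technology *has a spare process* if there is an integer $R\ge0$ with the following property. Whenever $y(0),\dots,y(R)\in Y$ and $Ay(s+1)\ll y(s)$ for $s<R$, some process uses none of the factors fully employed by $y(R)$. The process may depend on $y(R)$.

**Theorem 3:** Let $u$ be given by (9), and let $0<\delta\le1$.

i. If $\eta>1$ or $\eta\le1/\sigma$, every competitive program is optimal.

ii. Suppose $1/\sigma<\eta\le1$, the technology has a spare process, and $\tilde y\gg0$. Then there is an optimal competitive program from $\tilde y$, with consumption $c^*(t)$ and prices $p^*(t)$. For every integer $H\ge R$ and every $\Delta>0$, there is also a competitive program from $\tilde y$ with
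$$\max_{t\le H}\|p(t)-p^*(t)\|=\Delta\qquad\text{and}\qquad\sum_{t=0}^T\delta^t[u(c(t))-u(c^*(t))]\to-\infty.$$

The good made by a spare process pays no rent, so its price is bounded by yesterday's prices. When $1/\sigma<\eta\le1$, a bound on one marginal utility bounds them all. Prices can therefore never become infinite in finite time, and errors can be continued forever.

By taking $H$ large and $\Delta$ small, we obtain errant programs that follow the optimum as closely and as long as we wish. They do not overaccumulate capital in the usual sense. Their prices are strictly positive, so (1) and (5) give $\sum_tA^tc(t)=\tilde y$. No program can then consume more of some good at some date without consuming less elsewhere.

In three leading cases, Theorems 2 and 3 combine into a simple test.

**Corollary 1:** Consider the following cases and conditions.

| Case | Condition |
|---|---|
| (a) One primary factor | $b^1\gg0$ |
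| (b) Sector-specific factors, $B=I$ | $AL\ll L$ |
| (c) $A$ indecomposable | $B\gg0$ |

If the condition holds, every competitive program is optimal for all admissible $(u,\delta)$. If it fails in (a) or (b), the technology has a spare process, so Theorem 3.ii applies. If it fails in (c), with $b^k_j=0$, the technology has a spare process whenever $L_k$ is sufficiently small relative to the other endowments.

## 4 Conclusion

Dasgupta and Mitra assume that every process uses labor directly and that utility is finite at zero. In their one-factor model, either assumption can be relaxed alone: direct labor to indirect labor, or finite utility to utility unbounded below. They cannot be relaxed together. With several primary factors, an ordinary isoelastic utility function can make the transversality condition indispensable even when every process uses a factor directly.

Two questions are not settled here. The general construction in Theorem 2 uses a small discount factor, and we do not know whether it can be carried out for every $\delta$. We also have not classified, for the utility functions (9), the technologies that have a frontier path but no spare process.

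## Appendix

Except in the proof of Corollary 1, we choose units so that $L=e$. Then $0<b^k\hat y\le1$ for each $k$.

*Proof of Lemma 1:* We have $Ay(t+1)\le y(t)$, and no column of $A$ is zero. Hence $y(0),\dots,y(n-1)$ are bounded in terms of $\tilde y$. For $t\ge n$ and $s<n$, $A^sy(t)\le y(t-s)\in Y$. So $eB\sum_{s<n}A^sy(t)\le nm$, and Assumption 3 bounds $y(t)$. This gives $\beta$.

The first equality in (1) is a telescoping sum. Its remainder is at most $\beta\lambda^r\hat y$, which gives the second equality and, with $r=N$, inequality (2). □

*Proof of Lemma 2:* If $0\le v\le y(r+1)$, then (5) gives $p(r+1)v=p(r)Av+w(r)Bv$, and $0\le Av\le y(r)$. Iterating gives (6).

Multiplying the first line of (5) by $\hat y$ gives the first inequality in (7). For the second, every factor with $w_k(t-1)>0$ is fully employed by $y(t)$. Multiply (2) by $w_k(t-1)$, sum over $k$, and apply (6) with $v=f(t+s)$.

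For (8), put $c=\varepsilon\hat y$ in (3), and note that $u$ is bounded above on $\{0\le c\le\beta\hat y\}$. □

*Proof of Proposition 1:* Take $t$ so large that $M(t)>P(0)$. Choose $t'$ with $1\le t'\le t$ and $P(t')=M(t)$. By (7) and (8),
$$(1-\lambda)M(t)\le w(t'-1)e\le2\sum_{s<N}E(t'+s)\le2N[\varepsilon M(t+N)+K_\varepsilon].\tag{10}$$
Since $M(t)\to\infty$ and $\varepsilon$ is arbitrary, $E$ is unbounded and $M(t+N)/M(t)\to\infty$.

Put $\kappa=(1-\lambda)/m$. By (10), some factor $k$ has $w_k(t'-1)\ge\kappa M(t)$, and it is fully employed by $y(t')$. Let $h_s=b^kA^sf(t'+s)$. For $s\le t-t'$, (6) and (8) give
$$\kappa M(t)h_s\le E(t'+s)\le\varepsilon M(t)+K_\varepsilon.$$
Thus $\omega(t)=\max_{s\le t-t'}h_s$ tends to zero. In view of (2), $t-t'<N$ for large $t$. Then (1) yields
$$g(Ay(t+1))\ge b^kA^{t+1-t'}y(t+1)=1-\sum_{s\le t-t'}h_s\ge1-N\omega(t).$$

Also $g(y(t))\le1$ for $t\ge N$. Indeed, $A^sy(t)\le y(t-s)\in Y$ for $s<t$, while $A^sy(t)\le\hat y/2$ for $s\ge t$.

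Choose $t_i\to\infty$ such that $y(t_i+t)$ converges, for each $t$, to a limit $z(t)$. By continuity and monotonicity of $g$, this is a frontier path. □

*Proof of Theorem 1:* If prices were unbounded, Proposition 1 would give $M(t)^{1/t}\to\infty$, contrary to the hypothesis. So they are bounded. For another program from the same stock, define the value loss
$$\ell(t)=[\delta^tu(c(t))-p(t)c(t)]-[\delta^tu(c'(t))-p(t)c'(t)]\in[0,\infty].$$
Summing and using (4), we get
$$\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le p(T)[x(T)-x'(T)]-\sum_{t=0}^T\ell(t).$$
We show that
$$\limsup_{T\to\infty}\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le-\sum_{t=0}^\infty\ell(t),\tag{11}$$
which implies optimality. The terminal term $p(T)[x(T)-x'(T)]$ is bounded, so we may assume $\sum\ell(t)<\infty$.

If $\delta<1$, (8) gives $E(t)\to0$. Then (7) gives $\limsup P(t)\le\lambda\limsup P(t)$. Hence $p(t)\to0$, and (11) follows.

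Let $\delta=1$, and let $(q,a,a')$ be a limit point of the bounded sequence $(p(t),c(t),c'(t))$. By (3), upper semicontinuity and $\ell(t)\to0$, both $a$ and $a'$ maximize $u(c)-qc$. Assumption 5 gives $a=a'$. Therefore $c(t)-c'(t)\to0$.

By (5) and (6), $p(T)A^s[f(T+s)-c(T+s)]=0$ for all $s\ge0$. Using (1), we obtain
$$p(T)x(T)=p(T)Ay(T+1)=\sum_{s\ge1}p(T)A^sc(T+s),\qquad x'(T)\ge\sum_{s\ge1}A^sc'(T+s).$$
The terminal term is thus at most $\sum_{s\ge1}p(T)A^s[c(T+s)-c'(T+s)]$. This tends to zero, because prices are bounded and $\sum A^s$ converges. □

*Proof of Proposition 2:* If $u(0)$ is finite, any maximizer of $u(c)-qc$ satisfies $qc\le u(c)-u(0)$. So $u$ is regular.

Now let $u$ be regular, and suppose $w_k(t-1)>0$. By (2), there are $s<N$ and $j$ with
$$(b^kA^s)_j\,f_j(t+s)\ge1/(2Nn).$$
Both factors are bounded above uniformly in $t$. So both are at least some $\gamma>0$ that is independent of $t$.

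Apply (6) to the vector with $j$-th coordinate $f_j(t+s)$ and zeros elsewhere. It gives $p_j(t+s)\ge\gamma w_k(t-1)>0$. By (5), $c_j(t+s)=f_j(t+s)\ge\gamma$, and regularity gives $p_j(t+s)\le K$. Hence rents are bounded by $K/\gamma$. Prices are then bounded by (7), and Theorem 1 applies. □

*Proof of Theorem 2:* If there is no frontier path, prices are bounded by Proposition 1, and Theorem 1 applies.

Conversely, let $z(t)$ be a frontier path, and put $a(t)=z(t)-Az(t+1)$. The path is the output sequence of a program with surplus $a(t)$. Take $\beta$ and $N$ for it from Lemma 1.

*Step 1: Tight pairs.* For a factor–date pair $i=(k,t)$, call $t$ its *start*, and put
$$h_i(r)=b^kA^{r-t}a(r)\quad(r\ge t),\qquad\text{so that}\quad\sum_{r\ge t}h_i(r)=b^kz(t)\le1.$$
Call $i$ *tight* if this sum is one. The *maturity* $\tau(i)$ of a tight pair is the first $r\ge t$ with $h_i(r)>0$. By (2), $\tau(i)<t+N$. A tight pair *covers* date $d$ if $t\le d<\tau(i)$.

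Every $d\ge N$ is covered by a tight pair. Indeed, $g(Az(d+1))=1$ gives $b^kA^sz(d+1)=1$ for some $k$ and some $s\ge1$. Here $s<N$, since $\beta\lambda^N\le1/2$. With $t=d+1-s$ and $i=(k,t)$, equation (1) gives
$$1\ge b^kz(t)=\sum_{r=t}^dh_i(r)+1.$$
So $i$ is tight and $\tau(i)>d$.

*Step 2: A program with positive consumption.* Choose $\theta_t\in(0,1]$ so that $\theta_t\le h_i(\tau(i))$ for every tight pair $i=(k,t)$, and $\theta_t\le1-b^kz(t)$ for every other pair $(k,t)$. With $\mu=\min_kb^k\hat y\in(0,1]$, define
$$\zeta_0=1,\qquad\varepsilon_t=(1-\lambda)\theta_t\zeta_t,\qquad\zeta_{t+1}=\mu\varepsilon_t/4.$$
Then $\zeta_t$ is decreasing and $\varepsilon_{t+1}\le\varepsilon_t/4$. For $i=(k,t)$, put $\nu_i=\sum_{s\ge0}\varepsilon_{t+s}b^kA^s\hat y$. It satisfies
$$4\zeta_{t+1}\le\nu_i\le\theta_t\zeta_t.\tag{12}$$

We claim that there are numbers $\rho_r\in[0,1]$ with
$$\rho_\tau=\max\big(\{0\}\cup\{F_i: i\text{ tight},\ \tau(i)=\tau\}\big),\qquad F_i=\frac{\nu_i-\sum_{r>\tau(i)}\rho_rh_i(r)}{h_i(\tau(i))}.\tag{13}$$
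Each maximum is over a finite set. For any nonnegative $\rho$, (12) shows that a tight pair starting at $t$ has
$$F_i\le\zeta_t\le1.\tag{14}$$
Set $\rho_r=0$ for $r>T$, and solve (13) backwards from $\tau=T$. Then take a coordinatewise limit point as $T\to\infty$. Since $\sum_rh_i(r)=1$, the limit satisfies (13). This proves the claim.

Now define
$$c(t)=(1-\rho_t)a(t)+\varepsilon_t\hat y,\qquad y(t)=\sum_{s\ge0}A^sc(t+s),\qquad x(t)=Ay(t+1).$$
For $i=(k,t)$ we have
$$b^ky(t)=b^kz(t)+\nu_i-\sum_{r\ge t}\rho_rh_i(r).$$
If $i$ is not tight, this is at most one because $\nu_i\le\theta_t$. If $i$ is tight, it equals $1+h_i(\tau(i))[F_i-\rho_{\tau(i)}]\le1$. So we have a program. Call a tight pair *active* if $F_i=\rho_{\tau(i)}$; its factor is then fully employed by $y(t)$.

Every $d\ge N$ is covered by an active pair. To see this, take a tight pair $i$ of greatest maturity $\tau$ among those starting at or before $d$. Step 1 gives $\tau>d$. Tight pairs maturing after $\tau$ start after $d$, so (14) gives $\rho_r\le\zeta_{d+1}$ for $r>\tau$. By (12) and $h_i(\tau)\le1$,
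$$F_i\ge4\zeta_{d+1}-\zeta_{d+1}>\zeta_{d+1}.$$
By (14), no pair starting after $d$ has so large a value. The maximum defining $\rho_\tau$ is therefore attained by a pair starting at or before $d$. That pair is active and covers $d$.

*Step 3: Prices.* Choose active pairs $(k_l,t_l)$, $l=0,1,\dots$, with maturities $\tau_l$, such that pair $0$ covers $N$ and pair $l+1$ covers $\tau_l$. The maturities increase strictly, so $t_l\to\infty$.

For $d\ge N$, let $l(d)$ be the largest $l$ with $t_l\le d$. It is nondecreasing in $d$ and tends to infinity. Pair $l=l(d)$ covers $d$, because $d<t_{l+1}\le\tau_l$. Put $\pi(d)=b^{k_l}A^{d-t_l}$ for this $l$. Then $\pi(d)a(d)=0$ and $\pi(d)z(d)=1$. Hence $1/\beta\le\pi(d)\hat y\le1$.

For positive numbers $W_l$ to be chosen, define
$$p(d)=\sum_{l:\,t_l\le d}W_l\,b^{k_l}A^{d-t_l}=W_{l(d)}\pi(d)+p^-(d).$$
The remainder $p^-(d)\ge0$ involves only the $W_j$ with $j<l(d)$. Each $l$ equals $l(d)$ for finitely many $d$. We can therefore choose $W_l$ recursively, increasing to infinity, so that
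$$p^-(d)\hat y\le\varepsilon_dW_{l(d)}/\beta^2\qquad\text{for all }d\ge N.$$
It follows that $W_{l(d)}/\beta\le P(d)\le2W_{l(d)}$. Using $a(d)\le\beta\hat y$, we obtain
$$P(d+1)\ge\frac{P(d)}{2\beta},\qquad p(d)c(d)\le\beta p^-(d)\hat y+\varepsilon_dP(d)\le2\varepsilon_dP(d).\tag{15}$$
Moreover $p(d+1)=p(d)A+w(d)B$, where $w_k(d)$ is the sum of the $W_l$ with $(k_l,t_l)=(k,d+1)$. These pairs are active, so (5) holds. Discard the first $N$ dates and renumber from zero. The initial stock is strictly positive.

*Step 4: Utility.* We fit a concave function to the data by taking an infimum of affine functions, the device of Afriat (1967) and Rockafellar (1970, Sect. 24). Let $\delta\le1/(16\beta)$, and put
$$q(d)=p(d)/\delta^d,\qquad Q(d)=q(d)\hat y,\qquad S(d)=\sum_{r=0}^dq(r)c(r),\qquad S(-1)=0.$$
By (15), $Q(d+1)\ge8Q(d)$ and $q(d)c(d)\le2\varepsilon_dQ(d)$. Define
$$u(c)=\inf_{d\ge0}\,[q(d)c-S(d)].$$
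This function is concave, nondecreasing and upper semicontinuous. We have $S(d)/Q(d)\le2\sum_{r\le d}\varepsilon_r8^{r-d}\to0$. For $c\gg0$ the terms in the infimum therefore tend to $+\infty$, and $u(c)$ is finite.

For $s<d$,
$$\sum_{r=s}^dq(r)c(r)\le2\varepsilon_s\sum_{r<d}Q(r)+2\varepsilon_dQ(d)\le\Big(\frac27+\frac12\Big)\varepsilon_sQ(d)\le q(d)c(s).$$
Thus $q(d)c(s)-S(d)\ge-S(s-1)$ for $d>s$. The same inequality is immediate for $d<s$, and it is an equality for $d=s$. Consequently
$$u(c(s))=q(s)c(s)-S(s)=-S(s-1).$$
Since $u(c)\le q(s)c-S(s)$ for all $c$, condition (3) holds. The program is competitive.

Its prices are unbounded, so $E$ is unbounded by Proposition 1. Its utilities are nonpositive, and $\delta^{s+1}u(c(s+1))\le-\delta E(s)$. Its utility sum is therefore $-\infty$. From the same stock, producing a small fixed multiple of $\hat y$ forever gives a finite sum. So the program is not optimal. □

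*Proof of Theorem 3:* On the open orthant, $u$ is strictly concave, with marginal utilities
$$u_j(c)=\alpha_j\Phi(c)^{1/\eta-\sigma}c_j^{-1/\eta}.\tag{16}$$
No boundary point maximizes $u(c)-qc$. If $\Phi>0$ there, a missing good has infinite marginal utility. If $\Phi=0$, either $u=-\infty$ or its slope in the direction $e$ is infinite. So a maximizer is interior and unique, with $q=\nabla u(c)$, and $(u,\delta)$ is admissible.

*Part i.* If $\eta\le1/\sigma$, then $\Phi^{1/\eta-\sigma}$ is bounded on bounded sets. If $\eta>1$, then $\Phi(c)\ge\alpha_j^{\eta/(\eta-1)}c_j$. In either case (16) shows that $u$ is regular, and Proposition 2 applies.

*Part ii.* Here $\sigma>1$. On the boundary, $\Phi=0$ and $u=-\infty$. By (16), an upper bound on one marginal utility gives a positive lower bound on $\Phi$ when $c\le\beta\hat y$. Hence, for each $j$ and $K$,
$$\{c\gg0: c\le\beta\hat y,\ u_j(c)\le K\}\ \text{ lies in a compact subset of the open orthant.}\tag{17}$$

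*Step 1: Finite horizons.* Given $T$ and a terminal price $\pi\ge0$, maximize
$$\sum_{t=0}^T\delta^tu(c(t))+\pi x(T)$$
over programs from $\tilde y$ truncated at date $T$. The feasible set is compact and convex. The objective is upper semicontinuous, and finite somewhere because $\tilde y\gg0$. So a solution exists, and its consumption is strictly positive and unique.

As $\pi$ converges, any limit point of the corresponding solutions solves the limiting problem, by upper semicontinuity. Consumption is therefore continuous in $\pi$, and so are the prices $p(t)=\delta^t\nabla u(c(t))$.

These prices satisfy (3). Since consumption is interior, $(x(t),y(t+1))$ can be moved slightly toward any other point of $\Omega$, and $x(T)$ can be raised slightly. The first-order conditions give (4) for $t<T$, and $p(T)\ge\pi$.

Suppose a sequence of solutions has horizons tending to infinity and prices bounded at each fixed date. By Lemma 1 and (17), a subsequence converges date by date, with strictly positive limiting consumption. The limit is a competitive program.

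*Step 2: The optimal program.* Take $\pi=0$, so that $x(T)=0$, and set all quantities and prices to zero after $T$. Then (4) and (8) hold at every date. Let $\bar M=\max_tP(t)$. If this maximum is attained at some $t\ge1$, (7) and (8) give
$$(1-\lambda)\bar M\le2N(\varepsilon\bar M+K_\varepsilon).$$
Otherwise $\bar M=P(0)$. Choose $\gamma>0$ with $\gamma\hat y\le\tilde y$, and $N_1$ with $\beta\lambda^{N_1}\le\gamma/2$. By (1), (6) and (8),
$$\gamma\bar M\le p(0)\tilde y\le\sum_{s<N_1}E(s)+\gamma\bar M/2\le N_1(\varepsilon\bar M+K_\varepsilon)+\gamma\bar M/2.$$
With $\varepsilon$ small, either inequality bounds $\bar M$ independently of $T$. Step 1 then yields a competitive program with bounded prices $p^*(t)\gg0$. It is optimal by Theorem 1.

*Step 3: Errant programs.* Consider any finite-horizon solution and a date $t$ with $R<t\le T$. Apply the spare-process property to $y(t-R),\dots,y(t)$. It gives a good $j$ with $(w(t-1)B)_j=0$, so that
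$$p_j(t)\le(p(t-1)A)_j.$$
By (17), a bound on $p(t-1)$ yields a bound on all of $p(t)$. By induction, a bound on $p(H)$ yields a bound on $p(t)$ at each later date, independent of $T$ and $\pi$.

Fix $T>H$ and take $\pi=\xi p^*(T)$, with $\xi\ge1$. The function
$$D(\xi)=\max_{t\le H}\|p(t)-p^*(t)\|$$
is continuous. By (3) and (4), the truncated optimal program solves the problem for $\xi=1$, so $D(1)=0$. If $D$ were bounded, $p(T)$ would be bounded, contradicting $p(T)\ge\xi p^*(T)$. Hence $D(\xi_T)=\Delta$ for some $\xi_T$.

The solutions chosen in this way have prices bounded at each fixed date, uniformly in $T$. Step 1 gives a competitive program from $\tilde y$ with $\max_{t\le H}\|p(t)-p^*(t)\|=\Delta$.

Its consumption differs from $c^*$ at some date, so its value loss $\ell(t)$ at the prices $p^*$ is positive there. By (11), it is not optimal. Theorem 1 and Proposition 1 then show that its expenditure $E(t)$ is unbounded. Homogeneity gives $E(t)=(1-\sigma)\delta^tu(c(t))$, and likewise for the bounded expenditure $E^*(t)$ of the optimal program. Therefore
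$$\ell(t)\ge\frac{E(t)-\sigma E^*(t)}{\sigma-1}.$$
So $\sum\ell(t)=\infty$, and (11) completes the proof. □

*Proof of Corollary 1:* Suppose $B\gg0$ and $z(t)$ is a frontier path. For each $t$ there are $k$ and $s$ with $b^kA^{s+1}z(t+1)=L_k\ge b^kA^sz(t)$. No column of $A$ is zero, so $b^kA^s\gg0$. This forces $z(t)=Az(t+1)$. The path is bounded, so $z(0)=A^tz(t)\to0$, contradicting $g(z(0))=1$.

Suppose $B=I$ and $AL\ll L$. If $g(z)\le1$, then $z\le L$, and $A^{s+1}z\le AL\ll L$ for all $s\ge0$. So $g(Az)<1$, and again there is no frontier path. Theorem 2 now gives the positive assertions.

If the condition fails in (a), a process using no labor is spare, with $R=0$.

If it fails in (b), take $R=1$. The inequalities $Ay(1)\ll y(0)\le L$ exclude $y(1)=L$. Some sector is therefore below capacity, and its process is spare.

If it fails in (c), with $b^k_j=0$, take $R=n-1$. Indecomposability gives $v=b^k\sum_{s<n}A^s\gg0$, and $vy(R)\le nL_k$. When $L_k$ is small relative to the other endowments, $y(R)$ is too small to employ any other factor fully. Process $j$ is then spare. □

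## References

Afriat, S. N. (1967): "The Construction of Utility Functions from Expenditure Data." *International Economic Review* 8: 67–77.

Bianchi, J. (2011): "Overborrowing and Systemic Externalities in the Business Cycle." *American Economic Review* 101: 3400–3426.

Dasgupta, S., and Mitra, T. (1999a): "Infinite-Horizon Competitive Programs Are Optimal." *Journal of Economics* 69: 217–238.

Dasgupta, S., and Mitra, T. (1999b): "Optimal and Competitive Programs in Reachable Multi Sector Models." *Economic Theory* 14: 565–582.

Hahn, F. H. (1966): "Equilibrium Dynamics with Heterogeneous Capital Goods." *Quarterly Journal of Economics* 80: 633–646.

Kamihigashi, T. (2005): "Necessity of the Transversality Condition for Stochastic Models with Bounded or CRRA Utility." *Journal of Economic Dynamics and Control* 29: 1313–1329.

Majumdar, M. (1974): "Efficient Programs in Infinite Dimensional Spaces: a Complete Characterization." *Journal of Economic Theory* 7: 355–369.

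Malinvaud, E. (1953): "Capital Accumulation and Efficient Allocation of Resources." *Econometrica* 21: 233–268.

Mitra, T. (2006): "Duality Theory in Infinite Horizon Optimization Models." In *Handbook on Optimal Growth 1*, edited by R.-A. Dana, C. Le Van, T. Mitra, and K. Nishimura. Berlin: Springer.

Rockafellar, R. T. (1970): *Convex Analysis*. Princeton: Princeton University Press.

Shell, K., and Stiglitz, J. E. (1967): "The Allocation of Investment in a Dynamic Economy." *Quarterly Journal of Economics* 81: 592–609.

Weitzman, M. L. (1973): "Duality Theory for Infinite Horizon Convex Models." *Management Science* 19: 783–789.
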